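# Exact Recovery of Orthogonal Dictionaries with Entropy-Based ELBOs

Claude

*Autonomous unpublished manuscript*

## Abstract

The ELBO of sparse coding with a Laplace prior and Gaussian variational distributions can be written as an analytic sum of three entropies, which can be reweighted for annealing. The bound is not tight, and reweighting removes its link to the likelihood. We ask whether its global maximum nevertheless lies at the dictionary that generated the data. We consider diagonal covariances, orthonormal generating fields, identically distributed Gaussian scale mixtures as sources, and no more latents than sources. In this setting the answer is yes. (A) Among all dictionaries with unit columns, the expected ELBO is maximized exactly by those made of distinct generating fields. This holds at every noise level and for all values, right or wrong, of the prior scales and noise variance. (B) These dictionaries match or improve all three entropies at once, so no reweighting can favor another dictionary. (C) Maximizers of the empirical entropy-based objective converge to them, and no latent collapses. Statement (A) is false for the exact likelihood and for full covariances. The proofs rest on a comparison inequality for penalized least squares. The same inequality determines the global minimizers of the classical $l_1$-penalized objective, for every penalty weight and noise level.

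## 1 INTRODUCTION AND RELATED WORK

Sparse coding explains a data vector $x\in\mathbb R^D$ as a superposition of generative fields, the columns $w_1,\dots,w_H$ of a dictionary $W$ (Olshausen and Field, 1996). Throughout, all columns have unit length. The standard probabilistic model is
$$p(z)=\prod_{h=1}^H\frac{1}{2\lambda_h}e^{-|z_h|/\lambda_h},\qquad p(x\mid z)=\mathcal N(x\mid Wz,\sigma^2I).\tag{1}$$
Its deterministic counterpart chooses $W$ to minimize
$$\mathbb E\,\min_z\Big\{\tfrac12\|x-Wz\|^2+\tilde\gamma\|z\|_1\Big\},\tag{2}$$
where $\mathbb E$ averages over the data.

Building on Damm et al. (2023), Velychko et al. (2024) derived an entropy-based objective for model (1); see also Challis and Barber (2013). We study its version with diagonal covariances. An *encoder* $\Phi$ assigns to each $x$ a Gaussian with means $\nu_h(x)$ and standard deviations $\tau_h(x)$. With
$$\mathcal M(a)=\sqrt{2/\pi}\,e^{-a^2/2}+a\operatorname{erf}(a/\sqrt2),$$
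it determines
$$\lambda_h^{\rm opt}=\mathbb E\big[\tau_h\mathcal M(\nu_h/\tau_h)\big],\qquad \sigma_{\rm opt}^2=\tfrac1D\mathbb E\big[\|x-W\nu\|^2+\|\tau\|^2\big],\qquad \mathcal H_q=\tfrac12\sum_h\mathbb E\log(2\pi e\tau_h^2).$$
We allow every measurable encoder for which these quantities are finite. The objective is
$$\mathcal L^{\mathcal H}_{\gamma,\delta}(\Phi,W)=\mathcal H_q-\gamma\sum_h\log(2e\lambda_h^{\rm opt})-\delta\,\frac D2\log(2\pi e\sigma_{\rm opt}^2),\tag{3}$$
with annealing weights $\gamma,\delta>0$. For $\gamma=\delta=1$ it is the maximum over $\lambda$ and $\sigma$ of the ordinary ELBO
$$\mathcal L^{\rm EL}(\Phi,W,\lambda,\sigma)=\mathcal H_q-\sum_h\Big[\log(2\lambda_h)+\frac{\lambda_h^{\rm opt}}{\lambda_h}\Big]-\frac D2\Big[\log(2\pi\sigma^2)+\frac{\sigma^2_{\rm opt}}{\sigma^2}\Big].\tag{4}$$

Velychko et al. (2024) proved that the unannealed objective has the same stationary points as (4). This leaves open which dictionary it prefers, and whether annealing changes that preference. The usual argument for maximum likelihood does not apply, even to data drawn from (1). The posteriors are not Gaussian, so a wrong dictionary might gain more from a tighter bound than it loses in likelihood.

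Earlier work bears on this question in three ways.

(i) Variational learning is biased in general (Turner and Sahani, 2011), and factorized approximations favor orthogonal columns and prune latents (Stühmer et al., 2020). The optimum is understood for linear models with a Gaussian prior, where the bound is tight at the maximum (Lucas et al., 2019). The limit of vanishing noise has also been analyzed (Reizinger et al., 2022).

(ii) For $l_1$ objectives, Gribonval and Schnass (2010) proved local identifiability without noise. Gribonval et al. (2015) showed that (2) has a local minimum near the generating dictionary under bounded noise. For the noise-free constrained problem, Wang et al. (2020) gave conditions under which the generating dictionary is the only sharp local minimum. They also gave an orthogonal example in which it is not a global minimum. Hu and Huang (2023) obtained global identifiability without noise from a different, volume-based objective.

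(iii) Global results exist for contrasts that are sums of functions of single projections $w_h^{\mathsf T}x$, optimized over the sphere or the orthogonal group (Palmer et al., 2010; Sun et al., 2017; Zhai et al., 2020).

Objectives (2) and (4) reduce to such contrasts when $W$ has orthogonal columns. The difficulty lies with all other competitors, whose latents interact through explaining away and whose codes have no closed form. We compare against all of them. To our knowledge, exact global optimality for noisy data has not been shown before for either objective.

## 2 A COMPARISON INEQUALITY FOR SPARSE CODING

We first prove an inequality for a class of convex penalties. The ELBO will enter in Section 3, where we show that $\mathcal M$ gives rise to a penalty in this class.

### 2.1 Data and Penalties

Below, $G,G_1,G_2,\dots$ are standard normal variables and $\xi$ is a standard normal vector in $\mathbb R^D$, each independent of everything else. The data are
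$$x=\sum_{j\in S}\zeta_ju_j+\sigma_0\xi,\qquad \zeta_j=\sqrt{U_j}\,G_j,\tag{5}$$
under the following assumptions.

- The fields $u_1,\dots,u_K$ are orthonormal, with $2\le K\le D$, and $\sigma_0\ge0$.
- The variances $U_j\ge0$ are i.i.d. with $0<\mathbb EU_1<\infty$.
- The support $S\subseteq\{1,\dots,K\}$ is independent of the $U_j$, and $\mathbb P(j\in S)=p>0$ for each $j\le K$. Its law is otherwise arbitrary.

Taking $p=1$ covers Laplace, logistic and finite-variance Student sources (Andrews and Mallows, 1974). Constant $U_j$ gives Bernoulli–Gaussian and $k$-sparse Gaussian codes. Any noise-free invertible mixture of such sources takes the form (5) after whitening.

We choose coordinates in which $u_j=e_j$. Put $V_j=\sigma_0^2+\mathbf 1\{j\in S\}U_j$, so that $V_j=\sigma_0^2$ for $j>K$. Given $V$, the $x_j$ are independent $\mathcal N(0,V_j)$.

We call the data *identifiable* if $\mathbb P(V_i\ne V_j)>0$ for all $i<j\le K$. This is automatic when $U_1$ is not constant. If it fails, the law of $x$ is invariant under rotations of the plane of $u_i$ and $u_j$, and no method can recover these fields.

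Let $\mathcal W_0$ be the set of dictionaries whose columns are, up to sign, $H$ distinct generating fields. For $H\le K$ we write $W_0=(u_1,\dots,u_H)$.

A penalty $g:\mathbb R\to[0,\infty)$ is *admissible* if it is even and convex, $g(0)=0$, $g\not\equiv0$, and $g$ has a concave derivative on $(0,\infty)$. For admissible $g_1,\dots,g_H$ define
$$\Gamma(x)=\max_{\nu\in\mathbb R^H}\Big\{x^{\mathsf T}W\nu-\tfrac12\|W\nu\|^2-\sum_hg_h(\nu_h)\Big\},\qquad \Psi_h(y)=\max_{\nu\in\mathbb R}\Big\{y\nu-\tfrac12\nu^2-g_h(\nu)\Big\}.$$
The *gain* $\Gamma(x)\in[0,\|x\|^2/2]$ is the amount by which the best code lowers the penalized squared error. The function $\Psi_h$ is the gain of a single field.

**Theorem 1 (Comparison inequality).** *For data (5), any $H$, any $W$ with unit columns, and any admissible penalties,*
$$\mathbb E\,\Gamma(x)\le\sum_{h=1}^H\mathbb E\,\Psi_h(x_1).\tag{6}$$
*Equality holds for $W\in\mathcal W_0$. If the data are identifiable and no $g_h$ is quadratic, it holds for no other $W$.*

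A Gaussian scale mixture can be built by alternating two operations: adding isotropic Gaussian noise, and switching off random coordinates. We show that each preserves (6), provided the penalties are allowed to change along the way.

### 2.2 Adding Gaussian Noise

On $[0,\infty)$, the derivative $\Psi_h'$ vanishes up to $g_h'(0+)$. Beyond that point it is the inverse of the increasing concave function $\nu+g_h'(\nu)$. Hence $\Psi_h''$, defined almost everywhere, takes values in $[0,1]$ and is nondecreasing in $|y|$. It is neither identically $0$ nor identically $1$, and it is constant only if $g_h$ is quadratic.

Let $P_t\Psi(y)=\mathbb E\Psi(y+\sqrt tG)$. For $t>0$ the function $P_t\Psi_h$ is smooth, and its second derivative lies in $(0,1)$. This second derivative is again nondecreasing in $|y|$. Indeed, $\Psi_h''$ is a nonnegative mixture of indicators $\mathbf 1\{|y|>a\}$, and $\mathbb P(|y+\sqrt tG|>a)$ is nondecreasing in $|y|$.

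With $^*$ denoting the convex conjugate, set
$$\Psi_h^t=P_t\Psi_h-P_t\Psi_h(0),\qquad g_h^t(\nu)=(\Psi_h^t)^*(\nu)-\tfrac12\nu^2 .$$
Then $g_h^0=g_h$. For $t>0$ the map $(\Psi_h^t)'$ is a diffeomorphism of $\mathbb R$, and
$$(g_h^t)''(\nu)=\frac1{(\Psi_h^t)''(y)}-1\qquad\text{at }\nu=(\Psi_h^t)'(y).\tag{7}$$
This is positive and nonincreasing in $|\nu|$, so $g_h^t$ is admissible. Let $\Gamma^t$ be the gain for the penalties $g^t_h$. For a square-integrable random vector $y$, define the *deficit*
$$\mathcal D_t(y)=\sum_h\mathbb E\Psi_h^t(y_1)-\mathbb E\Gamma^t(y).$$
Inequality (6) says that $\mathcal D_0(x)\ge0$.

**Lemma 1 (Noise).** *There is a function $\Delta_t(x)\in[0,H]$, continuous on $(0,\infty)\times\mathbb R^D$, such that for $0\le a<b$,*
$$\mathcal D_a\big(y+\sqrt{b-a}\,\xi\big)=\mathcal D_b(y)+\frac12\int_a^b\mathbb E\,\Delta_t\big(y+\sqrt{b-t}\,\xi\big)\,dt .$$
*Unless $W^{\mathsf T}W=I$, this function is positive everywhere.*

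*Proof.* Put $R=W^{\mathsf T}W$ and
$$F(t,x)=\Gamma^t(x)+\sum_hP_t\Psi_h(0)=\max_\nu\Big\{x^{\mathsf T}W\nu-\tfrac12\nu^{\mathsf T}(R-I)\nu-\sum_h(P_t\Psi_h)^*(\nu_h)\Big\}.$$
For $t>0$ the maximand has Hessian $-(R+\Lambda)$, where $\Lambda$ is diagonal with entries $\Lambda_h=(g_h^t)''(\nu_h)>0$. A maximizer exists because the penalties are coercive. It is unique, and smooth in $(t,x)$ by the implicit function theorem.

The envelope theorem gives $\nabla F=W\nu$. Differentiating the optimality condition gives
$$\nabla^2F=W(R+\Lambda)^{-1}W^{\mathsf T},$$
which lies between $0$ and $I$. By the heat equation and (7), $\partial_t(P_t\Psi_h)^*(\nu_h)=-\frac12(1+\Lambda_h)^{-1}$. Hence $\partial_tF=\frac12\sum_h(1+\Lambda_h)^{-1}$. We define
$$\Delta_t=2\partial_tF-\operatorname{tr}\nabla^2F=\sum_h\Lambda_h\Big(\big[(R+\Lambda)^{-1}\big]_{hh}-\frac1{1+\Lambda_h}\Big),$$
where we used $R(R+\Lambda)^{-1}=I-\Lambda(R+\Lambda)^{-1}$.

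A positive definite matrix $A$ satisfies $(A^{-1})_{hh}\ge1/A_{hh}$ by the Cauchy–Schwarz inequality, with equality only if $e_h$ is an eigenvector. Since $R_{hh}=1$, we obtain $\Delta_t\ge0$, strictly unless $R=I$. Also $\Delta_t\le2\partial_tF\le H$.

Now let $y(t)=y+\sqrt{b-t}\,\xi$. By the semigroup property,
$$\mathcal D_t(y(t))=\sum_h\mathbb EP_b\Psi_h(y_1)-\mathbb EF(t,y(t)).$$
As $\partial_tF$ and $\nabla^2F$ are bounded, Gaussian integration by parts shows that this has derivative $-\frac12\mathbb E\Delta_t(y(t))$ on $(a,b)$. Integrating proves the formula. The endpoint $a=0$ is covered because $\Psi_h\le P_t\Psi_h\le\Psi_h+t/2$ implies $\Gamma\le F(t,\cdot)\le\Gamma+Ht/2$. ∎

The use of supersolutions of the heat equation follows a known method (e.g., Bennett and Bez, 2009). Conjugates of heat-smoothed convex functions also underlie stretched Brownian motion (Backhoff-Veraguas et al., 2020). For $y=0$, the lemma is similar in spirit to the inequalities of Šidák (1967) and Royen (2014), with an expected optimal value in place of a probability.

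### 2.3 Switching Sources Off

We write $y_S$ for the vector $y$ with all coordinates outside $S$ set to zero.

**Lemma 2 (Deletion).** *Let $y$ have independent, symmetric, square-integrable coordinates. Let $S$ be independent of $y$, with $\mathbb P(j\in S)\le p=\mathbb P(1\in S)$ for all $j$. Then $\mathcal D_t(y_S)\ge p\,\mathcal D_t(y)$ for all $t\ge0$.*

*Proof.* We have $\mathbb E\Psi^t_h((y_S)_1)=p\,\mathbb E\Psi^t_h(y_1)$. It therefore suffices to show $\mathbb E\Gamma(y_S)\le p\,\mathbb E\Gamma(y)$ for arbitrary admissible penalties. Fenchel duality gives
$$\Gamma(y)=\min_s\Big\{\tfrac12\|y-s\|^2+\sum_hg_h^*(w_h^{\mathsf T}s)\Big\}.\tag{8}$$
The unique minimizer $s(y)$ is the residual of the best code. It is an odd function of $y$, and $\|y-s(y)\|\le\|y\|$.

Let $Tf=\mathbb E[f(y)\mid S,(y_j)_{j\in S}]$. A square-integrable odd function $f$ has mean zero. Its orthogonal Hoeffding decomposition (Efron and Stein, 1981) is thus $f=\sum_{A\neq\emptyset}f_A$, indexed by sets of coordinates, and $Tf=\sum_{A\subseteq S}f_A$. Consequently
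$$\mathbb E(Tf)^2=\sum_{A\ne\emptyset}\mathbb P(A\subseteq S)\,\mathbb Ef_A^2\le p\,\mathbb Ef^2 .\tag{9}$$

We extend (9) from the square to $g_h^*$. Let $c=\sup g_h'\in(0,\infty]$, so that $g_h^*(b)=\infty$ for $|b|>c$. On $[0,c)$, the derivative of $g_h^*$ is the generalized inverse of the concave function $g_h'$. It is therefore convex and nondecreasing, and it vanishes at $0$. Integrating, we find a measure $\mu\ge0$ on $[0,c)$ with
$$g_h^*(b)=\int(|b|-a)_+^2\,\mu(da),\qquad|b|\le c .$$

Put $Y=w_h^{\mathsf T}s(y)$. Then $|Y|\le c$, and hence $|TY|\le c$. The function $Y_a=\operatorname{sign}(Y)(|Y|-a)_+$ is odd and satisfies $|Y-Y_a|\le a$. It follows that $(|TY|-a)_+\le|TY_a|$. Applying (9) to $Y_a$ and integrating against $\mu$ gives
$$\mathbb Eg_h^*(TY)\le p\,\mathbb Eg_h^*(Y).\tag{10}$$

Finally, $Ty=y_S$. We bound $\Gamma(y_S)$ by inserting the candidate $Ts$ into (8). In expectation, (9) applied to the coordinates of $y-s(y)$ bounds the first term, and (10) bounds the others. The total is at most $p\,\mathbb E\Gamma(y)$. ∎

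### 2.4 Proof of the Inequality

**Lemma 3 (Scale mixtures).** *Let $y=(\sqrt{U_j}G_j)_{j\le D}$, where the $U_j$ are i.i.d. copies of an integrable $U\ge0$. If $\mathbb P(U>t)>0$, let $y^{(t)}$ be the vector of the same form whose variances have the law of $U-t$ given $U>t$. Then*
$$\mathcal D_0(y)\ge\frac12\int_0^\infty\mathbb P(U>t)\;\mathbb E\,\Delta_t(y^{(t)})\,dt .$$

*Proof.* We may assume $U\not\equiv0$. First let $U$ take values in $0=v_0<\dots<v_L$, with $\mathbb P(U=v_L)>0$. Put $\pi_l=\mathbb P(U>v_l)$. Define $d_l=\pi_l\mathcal D_{v_l}(y^{(v_l)})$ for $l<L$, and $d_L=0$.

In law, $y$ arises from $y^{(0)}$ by keeping each coordinate independently with probability $\pi_0$. Lemma 2 gives $\mathcal D_0(y)\ge d_0$.

For $v_l\le t<v_{l+1}$, the vector $y^{(t)}$ has the law of $y'+\sqrt{v_{l+1}-t}\,\xi$. Here $y'$ arises from $y^{(v_{l+1})}$ by keeping each coordinate independently with probability $\pi_{l+1}/\pi_l$, and $y'=0$ if $l=L-1$. Lemmas 1 and 2 give
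$$d_l\ge d_{l+1}+\frac12\int_{v_l}^{v_{l+1}}\pi_l\,\mathbb E\Delta_t(y^{(t)})\,dt .$$
Summing over $l$ proves the claim in this case.

In general, take finitely valued $U^n\uparrow U$. The left side converges by dominated convergence. For each $t$ we have $\mathbf 1\{U^n>t\}\to\mathbf 1\{U>t\}$, so the corresponding vectors $y^{(t)}$ converge in law whenever $\mathbb P(U>t)>0$. Since $\Delta_t$ is bounded and continuous, the integrands converge. Fatou's lemma completes the proof. ∎

*Proof of Theorem 1.* Extend $\zeta$ to $D$ i.i.d. coordinates, so that $x=\zeta_S+\sigma_0\xi$. We apply Lemma 1, then Lemma 2, and then Lemma 3 for the penalties $g_h^{\sigma_0^2}$:
$$\mathcal D_0(x)\ \ge\ \mathcal D_{\sigma_0^2}(\zeta_S)\ \ge\ p\,\mathcal D_{\sigma_0^2}(\zeta)\ \ge\ 0 .$$
This proves (6). The last inequality is strict unless $W^{\mathsf T}W=I$.

If $W^{\mathsf T}W=I$, then $\Gamma(x)=\sum_h\Psi_h(w_h^{\mathsf T}x)$, which gives equality on $\mathcal W_0$. Uniqueness now follows from a standard convexity argument for Gaussian mixtures (cf. Palmer et al., 2010; Eskenazis et al., 2018).

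The function $f_h(v)=\mathbb E\Psi_h(\sqrt vG)$ has derivative $\frac12\mathbb E\Psi_h''(\sqrt vG)$ for $v>0$. This derivative is positive, and it is strictly increasing when $g_h$ is not quadratic. Writing $w_{hj}$ for the entries of $w_h$ and conditioning on $V$, we get
$$\mathbb E\Psi_h(w_h^{\mathsf T}x)=\mathbb Ef_h\Big(\sum_jw_{hj}^2V_j\Big)\le\sum_jw_{hj}^2\,\mathbb Ef_h(V_j)\le\mathbb Ef_h(V_1).$$
Equality in the last step forces $w_{hj}=0$ for $j>K$. Equality in Jensen's inequality forces all $V_j$ with $w_{hj}\neq0$ to agree almost surely. For identifiable data, $w_h=\pm e_j$ for some $j\le K$. Orthogonality makes these indices distinct. ∎

## 3 GLOBAL MAXIMA OF ENTROPY-BASED ELBOS

In this section the data follow (5) and $H\le K$.

### 3.1 The Softened Magnitude as a Penalty

The ELBO (4) can be maximized over the encoder separately for each $x$. Thus
$$\mathcal L(W,\lambda,\sigma):=\max_\Phi\mathcal L^{\rm EL}(\Phi,W,\lambda,\sigma)=\mathbb E\,\ell(x),$$
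where
$$\ell(x)=-\frac D2\log(2\pi\sigma^2)+\max_{\nu,\tau}\Big\{-\frac{\|x-W\nu\|^2}{2\sigma^2}+\sum_hA_h\Big\},\tag{11}$$
$$A_h=\tfrac12\log(2\pi e\tau_h^2)-\frac{\tau_h^2}{2\sigma^2}-\log(2\lambda_h)-\frac{\tau_h\mathcal M(\nu_h/\tau_h)}{\lambda_h}.$$
The terms $A_h$ do not involve $W$, because the columns have unit length and the covariances are diagonal. Eliminating $\tau_h$, in units of $\sigma$, leads to the function
$$\rho_c(\nu)=\min_{\tau>0}\Big\{c\,\tau\mathcal M(\nu/\tau)+\tfrac12\tau^2-\log\tau\Big\},\qquad c>0 .$$

**Lemma 4.** *The penalty $\rho_c-\rho_c(0)$ is admissible and not quadratic.*

*Proof.* The softened magnitude $\tau\mathcal M(\nu/\tau)=\mathbb E|\nu+\tau G|$ is jointly convex, so $\rho_c$ is even and convex. Note that
$$\mathcal M''(a)=\mathcal M(a)-a\mathcal M'(a)=\sqrt{2/\pi}\,e^{-a^2/2}.$$
With $a=\nu/\tau$ and $\omega=\frac c2\mathcal M''(a)$, the minimizing $\tau$ satisfies $\tau^2+2\omega\tau=1$. That is, $\tau=\sqrt{1+\omega^2}-\omega$. Using $d\omega/da=-a\omega$, we find for $\nu=a\tau$ that
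$$\frac{d\nu}{da}=\tau\Big(1+\frac{a^2\omega}{\sqrt{1+\omega^2}}\Big)>0 .$$
So $a\ge0$ parameterizes all $\nu\ge0$. The envelope theorem gives $\rho_c'(\nu)=c\mathcal M'(a)$, whose derivative in $a$ is $2\omega$. Therefore
$$\frac1{\rho_c''(\nu)}=\frac\tau2\Big(\frac1\omega+\frac{a^2}{\sqrt{1+\omega^2}}\Big).$$
As $a$ grows, $\omega$ decreases and $\tau$ increases. Hence $\rho_c''$ is positive and strictly decreasing on $[0,\infty)$. ∎

**Theorem 2 (Global maxima of the ELBO).** *For all $\lambda_1,\dots,\lambda_H>0$, all $\sigma>0$, and every $W$ with unit columns,*
$$\mathcal L(W,\lambda,\sigma)\le\mathcal L(W_0,\lambda,\sigma).$$
*For identifiable data, equality holds if and only if $W\in\mathcal W_0$.*

*Proof.* Let $g_h=\rho_{c_h}-\rho_{c_h}(0)$ with $c_h=\sigma/\lambda_h$. Rescaling $\nu$ and $\tau$ by $\sigma$ in (11) gives
$$\ell(x)=C(\lambda,\sigma)-\frac{\|x\|^2}{2\sigma^2}+\Gamma(x/\sigma),$$
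where $C$ does not depend on $W$. The vector $x/\sigma$ is again of the form (5). Lemma 4 and Theorem 1 apply. ∎

### 3.2 Entropy Annealing

Annealing trades the three entropies in (3) against each other. The next theorem shows that the choice of dictionary involves no such trade.

**Theorem 3 (Simultaneous optimality of the three entropies).** *For every dictionary $W$ and encoder $\Phi$ there is an encoder $\Phi_0$ with*
$$\mathcal H_q(\Phi_0)\ge\mathcal H_q(\Phi),\qquad \lambda_h^{\rm opt}(\Phi_0)\le\lambda_h^{\rm opt}(\Phi)\ \text{ for all }h,\qquad\sigma^2_{\rm opt}(\Phi_0,W_0)\le\sigma^2_{\rm opt}(\Phi,W).$$

*Proof.* Put $Q(\Phi,W)=(\lambda^{\rm opt},\sigma^2_{\rm opt},-\mathcal H_q)\in\mathbb R^{H+2}$. Let $\mathcal A$ be the set of points that are coordinatewise at least $Q(\Phi',W_0)$ for some encoder $\Phi'$. We must show that $Q(\Phi,W)\in\mathcal A$.

Set $-\log\tau=\infty$ for $\tau\le0$. Each coordinate of $Q(\cdot,W_0)$ is then a convex, lower semicontinuous function of $(\nu,\tau)\in L^2$. For the last coordinate, this follows from Fatou's lemma and $\tau-\log\tau\ge0$. The sublevel sets of $\sigma_{\rm opt}^2(\cdot,W_0)$ are bounded in $L^2$. Hence $\mathcal A$ is convex and, by weak compactness, closed.

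Suppose $Q(\Phi,W)\notin\mathcal A$. Then some vector $m$ satisfies
$$m^{\mathsf T}Q(\Phi,W)<\inf_{a\in\mathcal A}m^{\mathsf T}a,\tag{12}$$
and $m\ge0$ because $\mathcal A$ is closed upwards.

If all entries of a vector $m$ are positive, then by (4) the function $m^{\mathsf T}Q$ equals $-\mathcal L^{\rm EL}$ for suitable $\lambda$ and $\sigma$, up to a positive factor and an additive constant. In particular, $\mathbf 1^{\mathsf T}a$ is bounded below on $\mathcal A$. So (12) persists for $m+\varepsilon\mathbf 1$ with small $\varepsilon>0$, and it then contradicts Theorem 2. ∎

One qualification is needed when speaking of maximizers of (3). For $\gamma>1$ the objective is unbounded above, as the choice $\nu_h=0$, $\tau_h\to0$ shows. The scales must then be restricted.

To do this, weight the two bracketed terms of (4) by $\gamma$ and $\delta$. Maximizing the result over all $(\lambda,\sigma)$ gives (3). The weighted expression equals $\mathcal L^{\rm EL}(\Phi,W,\lambda/\gamma,\sigma/\sqrt\delta)$ plus a function of $(\lambda,\sigma)$ alone. Now restrict $(\lambda,\sigma)$ to any compact set of positive values. Maximizers then exist, and for identifiable data Theorem 2 places all their dictionaries in $\mathcal W_0$, whatever $\gamma$ and $\delta$ are.

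### 3.3 Learning from Finite Data

Without annealing, no restriction of the scales is needed.

**Theorem 4 (Consistency).** *Let the data be identifiable, and assume $\sigma_0>0$ or $K=D$. Evaluate $\mathcal L^{\mathcal H}_{1,1}$ on the first $N$ of a sequence of independent data points. Almost surely its supremum is finite for large $N$, and every sequence $(\Phi_N,W_N)$ that comes within $o(1)$ of the supremum satisfies*
$$\operatorname{dist}(W_N,\mathcal W_0)\to0,\qquad \liminf_{N\to\infty}\ \min_h\lambda_h^{\rm opt}(\Phi_N)>0 .$$

*Proof sketch.* The parameters stay bounded, and Theorem 2 identifies the limit points with positive scales and noise. Limits with $\lambda_h=0$ are excluded by a fourth-order expansion of $\mathcal M$. Limits with $\sigma=0$ are treated directly. The full proof is in Appendix A.

### 3.4 Consequences for $l_1$-Sparse Coding

**Corollary 1.** *For identifiable data and every $\tilde\gamma>0$, the set of global minimizers of (2) is exactly $\mathcal W_0$. Minimizers of the empirical version of (2) converge to $\mathcal W_0$ almost surely.*

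*Proof.* The penalty $\tilde\gamma|\nu|$ is admissible and not quadratic, and (2) equals $\frac12\mathbb E\|x\|^2-\mathbb E\Gamma(x)$. Theorem 1 gives the first claim. The second follows from the uniform law of large numbers stated in Appendix A, since the dictionaries form a compact set. ∎

The same proof covers the elastic net, $\log\cosh\nu$, and $|\nu|^q$ for $1<q<2$. The codes need not be recoverable, and the sources need not contain any zeros.

## 4 EXAMPLES

Three examples mark the limits of Theorem 2.

### 4.1 Exact Likelihood and Full Covariances

Let $H\ge2$, fix $\sigma$, and give all latents the same scale $\lambda\ge1$. The prior density is at most $(2\lambda)^{-H}$, so the log-likelihood at $W_0$ is at most $-H\log\lambda+C$.

Now take $W=(u_1,\dots,u_1)$. As variational distribution, use a centered Gaussian with variance $1$ along $(1,\dots,1)$ and variance $\lambda^2$ on the orthogonal complement, which is $\ker W$. Its entropy is $(H-1)\log\lambda+O(1)$. The expected log-prior is $-H\log\lambda+O(1)$, and the reconstruction term does not depend on $\lambda$. The ELBO is therefore at least $-\log\lambda-C'$.

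For large $\lambda$, both the exact likelihood and the full-covariance ELBO thus prefer this degenerate dictionary to the true one. The diagonal ELBO never does.

### 4.2 Sparse Sources That Are Not Scale Mixtures

Let $D=H=2$, and let $x$ have independent symmetric coordinates in $\{0,\pm1\}$ that are nonzero with any probability $p>0$. For the penalty $\tilde\gamma|\nu|$ with $1\le\tilde\gamma<\sqrt2$, the true dictionary has gain zero. Its rotation by $45^\circ$ has positive expected gain. Sparsity and large kurtosis are therefore not sufficient.

The example carries over to the ELBO with $\lambda_h=\sigma^2/\tilde\gamma$ and small $\sigma$. For $c\ge1$, the penalty $g=\rho_c-\rho_c(0)$ satisfies $c|\nu|-\log c-1\le g(\nu)\le c|\nu|$. Hence $\sigma^2g(\nu/\sigma)\to\tilde\gamma|\nu|$ uniformly as $\sigma\to0$.

### 4.3 Other Generating Dictionaries

Let $x=A\zeta+\sigma_0\xi$ with i.i.d. Laplace sources, where $A$ has $H$ linearly independent columns. For a common scale $\lambda\to0$, Appendix B shows that
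$$\mathcal L(W,\lambda,\sigma)=C(\lambda,\sigma)+\frac{\pi\lambda^2}{4\sigma^4}\sum_h\mathbb E(w_h^{\mathsf T}x)^2+o(\lambda^2).\tag{13}$$
If the normalized columns of $A$ are optimal for all scales, each must be a leading eigenvector of $AA^{\mathsf T}$. Then $AA^{\mathsf T}A$ is a multiple of $A$, so $A^{\mathsf T}A$ is a multiple of $I$. Within this class, orthogonal fields of equal strength are thus necessary as well as sufficient for optimality at all scales.

## 5 DISCUSSION

Theorems 2 to 4 show that the entropy-based objective can select the generating fields exactly, although it does not represent the posteriors exactly. The property of the softened magnitude that makes this work is the decreasing curvature found in Lemma 4. Through Theorem 1, the same argument covers the classical $l_1$ objective.

The results also clarify the role of annealing for data of the form (5). Once the scales are kept from degenerating, the weights $\gamma$ and $\delta$ change the codes and the optimization landscape but leave the best dictionary where it is.

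We have not excluded local maxima, and Theorem 4 gives no rate. We have also not treated overcomplete models or more latents than sources. For orthogonal fields of unequal strength, Section 4.3 rules out optimality at all scales. It remains open whether optimality holds at the scales that the objective itself selects.

## A PROOF OF THEOREM 4

We use the uniform law of large numbers (Jennrich, 1969). It states that if $f(x,\theta)$ is continuous in $\theta$ on a compact set and dominated by an integrable function of $x$, then its sample means converge to $\mathbb Ef(x,\theta)$ uniformly in $\theta$, almost surely.

Write $\theta=(W,\lambda,\sigma)$, let $\hat{\mathcal L}_N(\theta)$ be the sample mean of (11), and let $\mathcal L^\star=\sup_\theta\mathcal L(\theta)$. Let $\theta_N$ consist of $W_N$ and the optimal scales and noise level for $(\Phi_N,W_N)$. By (4), $\hat{\mathcal L}_N(\theta_N)\ge\sup\hat{\mathcal L}_N-o(1)$. The strong law, applied along a countable maximizing sequence of $\mathcal L$, gives almost surely
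$$\liminf_N\hat{\mathcal L}_N(\theta_N)\ge\mathcal L^\star.\tag{14}$$

### A.1 The Parameters Stay Bounded

Put $m_h=\max(\lambda_h,\sigma)$ for $h\le H$, and $m_h=\sigma$ for $H<h\le D$. We have
$$\tau\mathcal M(\nu/\tau)\ge\max\big(|\nu|,\sqrt{2/\pi}\,\tau\big)\ge|\nu|/2+\tau/3 .$$
In $A_h$, we control $\log\tau_h$ by $\tau_h^2/(2\sigma^2)$ if $\lambda_h\ge\sigma$, and by $\tau_h/(3\lambda_h)$ otherwise. This yields $A_h\le C+\log(\sigma/m_h)-|\nu_h|/(2m_h)$. Hence
$$\ell(x)\le C-\sum_{h=1}^D\log m_h-\min_\nu\Big\{\frac{\|x-W\nu\|^2}{2\sigma^2}+\sum_{h\le H}\frac{|\nu_h|}{2m_h}\Big\}.$$

Let $m_k$ be the smallest of $m_1,\dots,m_D$. Choose a unit vector $v$ orthogonal to all $w_h$ with $h\ne k$. Then $|v^{\mathsf T}x|\le\|x-W\nu\|+|\nu_k|$, where $\nu_k=0$ if $k>H$. Since $\sigma\le m_k$ and $r^2/2\ge r/2-1/8$, the minimum above is at least $|v^{\mathsf T}x|/(2m_k)-1/8$.

The covariance of $x$ is nonsingular, so $\min_{\|v\|=1}\mathbb E|v^{\mathsf T}x|>0$. The uniform law gives a constant $c_0>0$ such that, for large $N$ and all $\theta$,
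$$\hat{\mathcal L}_N(\theta)\le C-\sum_{h=1}^D\log m_h-\frac{c_0}{\min_hm_h}.$$
The supremum is therefore finite. By (14), the $m_h$ belonging to $\theta_N$ stay in a compact subset of $(0,\infty)$.

Let $(W,\lambda,\sigma)$ be any limit point of $\theta_N$. Either $\sigma>0$, or else $H=D$ and all $\lambda_h>0$. It remains to show in both cases that $W\in\mathcal W_0$ and all $\lambda_h>0$.

### A.2 Limits with Positive Noise

Substitute $(\nu_h,\tau_h)=\sqrt{\pi/2}\,\lambda_h(\alpha_h,\beta_h)$ in (11), and put $\varepsilon_h=\sqrt{\pi/2}\,\lambda_h/\sigma$. Then
$$\ell(x)=C_0-D\log\sigma-\frac{\|x\|^2}{2\sigma^2}+J_W(\varepsilon,x/\sigma),\tag{15}$$
$$J_W(\varepsilon,y)=\max_{\alpha,\beta}\Big\{y^{\mathsf T}W(\varepsilon\odot\alpha)-\tfrac12\|W(\varepsilon\odot\alpha)\|^2-\tfrac12\|\varepsilon\odot\beta\|^2-\sum_h\kappa(\alpha_h,\beta_h)\Big\}.$$
Here $\odot$ is the entrywise product, $C_0$ depends only on $D$ and $H$, and
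$$\kappa(\alpha,\beta)=\sqrt{\pi/2}\,\beta\,\mathcal M(\alpha/\beta)-\log\beta-1 .$$
The function $\kappa$ is convex and has compact sublevel sets. It attains its minimum $0$ at $(0,1)$, where its Hessian is the identity.

Thus $\ell$ extends continuously to $\lambda\ge0$, and $|\ell|\le C(1+\|x\|^2)$ on compact parameter sets with $\sigma>0$. By the uniform law and (14), the limit point maximizes the extended function $\mathcal L$. If all $\lambda_h>0$, Theorem 2 gives $W\in\mathcal W_0$.

Suppose that some $\lambda_h=0$. By Theorem 2 and continuity, $(W_0,\lambda,\sigma)$ is also a maximizer. At $W_0$, the expectation of the last term of (15) is $\sum_h\mathbb EJ(\varepsilon_h,y)$, where now $y=x_1/\sigma$ and
$$J(\varepsilon,y)=\max_{\alpha,\beta}\Big\{\varepsilon y\alpha-\tfrac12\varepsilon^2(\alpha^2+\beta^2)-\kappa(\alpha,\beta)\Big\},\qquad J(0,y)=0 .$$
Optimality of $\lambda_h=0$ means that
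$$\mathbb EJ(\varepsilon,y)\le0\qquad\text{for all }\varepsilon\ge0.\tag{16}$$
Hence $(W_0,0,\sigma)$ is a maximizer as well. Optimality of $\sigma$ then gives $\sigma^2=\mathbb E\|x\|^2/D\le\mathbb Ex_1^2$, so $r=\mathbb Ey^2\ge1$. Identifiability makes $V_1$ nonconstant, so $\mathbb Ey^4>3r^2$, the left side being possibly infinite.

We use two trial points. The choice $(\alpha,\beta)=(\varepsilon y,1)$, together with $\sqrt{\pi/2}\,\mathcal M(a)\le1+a^2/2$, gives
$$J(\varepsilon,y)-\tfrac12\varepsilon^2(y^2-1)\ge-\tfrac12\varepsilon^4y^2 .$$
The choice $\beta=1+\varepsilon^2(y^2/2-1)$ and $\alpha=\varepsilon y\beta$, together with $\sqrt{\pi/2}\,\mathcal M(a)=1+a^2/2-a^4/24+O(a^6)$, gives for fixed $y$
$$J(\varepsilon,y)-\tfrac12\varepsilon^2(y^2-1)\ge\varepsilon^4\big(\tfrac16y^4-y^2+\tfrac12\big)+O(\varepsilon^6).$$
The first bound allows us to apply Fatou's lemma to the second. Since $r\ge1$,
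$$\liminf_{\varepsilon\downarrow0}\varepsilon^{-4}\,\mathbb EJ(\varepsilon,y)\ \ge\ \tfrac16\mathbb Ey^4-r+\tfrac12\ >\ \tfrac12(r-1)^2\ \ge\ 0 .$$
This contradicts (16).

### A.3 Limits with Vanishing Noise

Here $H=K=D$ and all limiting scales are positive. In (11), use $\tau\mathcal M(\nu/\tau)\ge|\nu|$ and then maximize over $\tau$. For any fixed $\eta>0$ and all $\sigma\le\eta$, this gives
$$\ell(x)\le-\sum_h\log(2\lambda_h)-\min_\nu\Big\{\frac{\|x-W\nu\|^2}{2\eta^2}+\sum_h\frac{|\nu_h|}{\lambda_h}\Big\}.$$
By the uniform law and (14), $\mathcal L^\star$ is at most the expectation of the right side at the limit point.

As $\eta\downarrow0$, the minimum increases to $\min\{\sum_h|\nu_h|/\lambda_h:W\nu=x\}$. If $W$ were singular, this would be infinite with positive probability. So $W$ is invertible. With $b_h^{\mathsf T}$ denoting the rows of $W^{-1}$, monotone convergence gives
$$\mathcal L^\star\le-\sum_h\Big[\log(2\lambda_h)+\frac{\mathbb E|b_h^{\mathsf T}x|}{\lambda_h}\Big].$$
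On the other hand, the dictionary $W_0$ with $\nu=x$ and $\tau_h=\sigma\downarrow0$ shows that
$$\mathcal L^\star\ge-\sum_h\Big[\log(2\lambda_h)+\frac{\mathbb E|x_1|}{\lambda_h}\Big].$$

Since $b_h^{\mathsf T}w_h=1$, we have $\|b_h\|\ge1$. Concavity of the square root then gives
$$\mathbb E|b_h^{\mathsf T}x|=\sqrt{2/\pi}\;\mathbb E\Big(\sum_jb_{hj}^2V_j\Big)^{1/2}\ge\|b_h\|\,\mathbb E|x_1|\ge\mathbb E|x_1| .$$
The two bounds on $\mathcal L^\star$ force equality throughout, for every $h$. Strict concavity and identifiability make $b_h$ a multiple of a coordinate vector, and $\|b_h\|=1$ gives $w_h=b_h$. As $W$ is invertible, $W\in\mathcal W_0$. ∎

## B THE ELBO FOR SMALL SCALES

We derive (13) from (15), with all $\varepsilon_h$ equal to $\varepsilon$ and $y=x/\sigma$. The convex function $\kappa$ has identity Hessian at its minimum, so for fixed $y$,
$$J_W(\varepsilon,y)=\tfrac12\varepsilon^2\big(\|W^{\mathsf T}y\|^2-H\big)+o(\varepsilon^2).$$
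For the same reason there are $c_1,C>0$ such that $\max_{\alpha,\beta}\{b\alpha-\kappa(\alpha,\beta)\}\le Cb^2$ for $|b|\le c_1$. On the event $\varepsilon\|y\|\le c_1$, we therefore have
$$-H\varepsilon^2/2\le J_W\le CH\varepsilon^2\|y\|^2,$$
and dominated convergence applies to $J_W/\varepsilon^2$. On the complement we have $-H\varepsilon^2/2\le J_W\le\|y\|^2/2$, which contributes $o(\varepsilon^2)$ because $\mathbb E\|y\|^4<\infty$. Substituting $\varepsilon^2=\pi\lambda^2/(2\sigma^2)$ gives (13). ∎
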